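# The Optimal Test Channel Can Be Non-Computable Along a Single Rate Distortion Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

Huffmann and Boche showed that no algorithm computes optimal test channels for finite rate distortion problems when the input includes the source or the distortion measure along with the distortion level. This leaves the case in which source and measure are both fixed and only the level varies.

We show that this case can be non-computable as well. Take any computable source with full support on at least three letters, and any reproduction alphabet with at least four letters. Then there is a fixed computable distortion measure for which no Banach–Mazur computable function of the level stays within a total variation distance $r<1/2$ of the optimal test channels. The obstruction lies strictly inside the curve. An explicit example has a uniform source and distortion values $0,1,2$.

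These bounds are sharp. For a fixed computable source and measure, the error $1/2$ is always attainable. An exact optimizer is computable if the source is binary, if there are at most three reproduction letters, or if the measure takes only two values.

## I. Introduction

The rate distortion function gives the smallest rate at which a memoryless source can be described within a prescribed average distortion [1]. On finite alphabets it is the value of a convex program over test channels [2], [3]. The minimizing test channel matters in its own right, because random codebooks are drawn from its output distribution.

Closed forms are rare, and the usual numerical tool is the iteration of Blahut [4] and Arimoto [5], whose convergence for rate distortion problems was established by Csiszár [6]. Convergence alone does not tell when an iterate is close to a minimizer. Specker [7] had already observed that optimal points can be harder to compute than optimal values. Boche, Schaefer and Poor [8] proved that capacity-achieving inputs cannot be computed from the channel. Lee, Boche and Kutyniok [9] gave a general criterion for such results, based on paths of instances along which the optimizer jumps.

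The closest work is that of Huffmann and Boche [10]. Their main result is that no Banach–Mazur computable function maps a source $P$, a distortion measure $d$ and a level $D$ to an optimal test channel. They derive it from two theorems. In [10, Thm. 5] the source is fixed, the reproduction alphabet has two more letters than the source alphabet, and $d$ is perturbed to break a tie between two erasure symbols. In [10, Thm. 6] a nontrivial measure $d$ is fixed and $P$ is perturbed at an end point of the curve. Both arguments move through a family of different curves. Neither excludes an algorithm that is written for one pair $(P,d)$ and receives only $D$.

There are reasons to expect such an algorithm. Inside the curve the optimizer is continuous wherever it is unique [11, Lemma 2]. The familiar exchanges of optimality between two solutions, studied by Agmon [12], come with a linear segment of the curve. Mixing the two solutions along that segment gives a channel that is continuous in $D$.

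In this paper we construct exchanges in which the segment shrinks to a point while the two solutions keep disjoint output supports. We do this for every computable full-support source with at least three letters, using four reproduction letters. The optimizer then cannot be approximated within any error $r<1/2$ from $D$ alone. For at least three source letters and four reproduction letters, this strengthens the main result of [10], and [10, Thm. 5], by freezing the source and the measure at the same time.

We also prove that the alphabet sizes and the constant $1/2$ are optimal. Finally, for levels strictly inside the curve and each choice of inputs among $P$, $d$ and $D$, we determine the alphabet sizes for which non-computability occurs. As in [10], inputs are real numbers given through approximations.

## II. Notation

The source alphabet $\mathcal X$ and the reproduction alphabet $\mathcal Y$ are finite, of sizes $K,L\ge2$. We write $\mathcal P(\mathcal Y)$ for the probability vectors on $\mathcal Y$. A *source* is a probability vector $P$ on $\mathcal X$ with **all entries positive**.

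The set $\mathcal W$ of channels from $\mathcal X$ to $\mathcal Y$ carries the total variation distance
$$\|W-V\|=\frac12\max_x\sum_y|W(y|x)-V(y|x)|\le1,$$
and $\operatorname{dist}$ refers to this distance. For vectors, $|\cdot|$ is the maximum norm and $\mathbf 1$ is the all-one vector. Products and functions of vectors are taken componentwise. We put $s_+=\max(s,0)$. Logarithms are natural, $H$ is entropy, and $\mathrm{KL}$ is relative entropy.

## III. Prerequisites from Information Theory

A distortion measure is a real $K\times L$ matrix $d$. It is *normal* if every row has minimum zero. For a source $P$ and a channel $W$, let $I(W)$ be the mutual information and let $\bar d(W)=\sum_{x,y}P(x)W(y|x)d(x,y)$. Put
$$D_{\min}=\sum_xP(x)\min_yd(x,y),\qquad D_{\max}=\min_y\sum_xP(x)d(x,y).$$
For $D\ge D_{\min}$ the rate distortion function is
$$R(D)=\min\{I(W):\bar d(W)\le D\}.\tag{1}$$
It is convex and continuous, and it is positive exactly for $D<D_{\max}$ [2], [3].

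**Definition 1.** An *instance* is a triple $\omega=(P,d,D)$ with $D\ge D_{\min}$. It is *regular* if $D_{\min}<D<D_{\max}$. The set of minimizers in (1) is denoted by $S(\omega)$.

The set $S(\omega)$ is nonempty, compact and convex. Adding a constant $c_x$ to each row $x$ of $d$, and $\sum_xP(x)c_x$ to $D$, does not change it. By such *row shifts* every computable measure can be made normal.

## IV. Analytic Calculation of the Optimal Test Channels

The lemmas of this section restate the classical parametric solution [2]–[4] in the form needed later. For $\lambda>0$ and $q\in\mathcal P(\mathcal Y)$ define
$$a_y(x)=e^{-\lambda d(x,y)},\qquad z(q)=\sum_yq_ya_y,\qquad W_{q,\lambda}(y|x)=\frac{q_ya_y(x)}{z_x(q)}.$$
Let $Q(\lambda)$ be the set of maximizers of $\Phi_\lambda(q)=\sum_xP(x)\log z_x(q)$. We call $\lambda$ a *multiplier* of $(P,d,D)$ if $\bar d(W_{q,\lambda})=D$ for some $q\in Q(\lambda)$.

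**Lemma 1.**

1. The minimizers of $I+\lambda\bar d$ are the channels $W_{q,\lambda}$ with $q\in Q(\lambda)$. Such a channel has output distribution $q$.
2. The vector $z(q)$ is the same for all $q\in Q(\lambda)$. A vector $q$ lies in $Q(\lambda)$ if and only if $\sum_xP(x)a_y(x)/z_x(q)\le1$ for all $y$. Equality then holds wherever $q_y>0$.
3. If $\lambda$ is a multiplier of $(P,d,D)$, then $S(P,d,D)=\{W_{q,\lambda}:q\in Q(\lambda),\ \bar d(W_{q,\lambda})=D\}$.

*Proof.* Let $PW$ denote the output distribution of $W$. Then
$$I(W)+\lambda\bar d(W)+\mathrm{KL}(PW\|q)=-\Phi_\lambda(q)+\sum_xP(x)\,\mathrm{KL}\big(W(\cdot|x)\,\|\,W_{q,\lambda}(\cdot|x)\big).$$
Minimizing both sides over $(W,q)$ gives part 1. Part 2 follows from strict concavity in $z$ and the Kuhn–Tucker conditions. For part 3, let $W_0$ minimize $I+\lambda\bar d$ with $\bar d(W_0)=D$. If $\bar d(W)\le D$, then
$$I(W)\ge I(W_0)+\lambda(D-\bar d(W))\ge I(W_0).$$
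Equality holds throughout exactly when $W$ minimizes $I+\lambda\bar d$ and $\bar d(W)=D$. ∎

**Lemma 2.** A regular instance has exactly one multiplier, namely $-R'(D)$. On the regular instances the multiplier is continuous and the graph of $S$ is closed.

*Proof.* Let $-\lambda$ be a subgradient of $R$ at $D$. Since $R(D)>0=R(D_{\max})$, we have $\lambda>0$. For $W\in S(\omega)$ and any channel $V$,
$$I(V)+\lambda\bar d(V)\ge R(D)+\lambda D\ge I(W)+\lambda\bar d(W).$$
Thus $W$ minimizes $I+\lambda\bar d$, and $V=W$ gives $\bar d(W)=D$. So $\lambda$ is a multiplier.

If $\lambda'\ne\lambda$ were another multiplier, then $W=W_{q,\lambda}=W_{q,\lambda'}$ with $q=PW$. This forces each row of $d$ to be constant on the support of $q$. Then $I(W)=0$, contradicting $R(D)>0$.

Comparison with a channel of distortion $D_{\min}$ gives $\lambda\le\log K/(D-D_{\min})$. Let regular instances $\omega_n$ converge to a regular $\omega$, with multipliers $\lambda_n$, and let $W_n\in S(\omega_n)$. The sequence $(\lambda_n,W_n)$ is bounded. At any accumulation point $(\lambda^*,W)$, the channel $W$ minimizes $I+\lambda^*\bar d$ and has distortion $D$. Here $\lambda^*>0$, since otherwise $I(W)=0$. Hence $\lambda^*$ is the multiplier of $\omega$, and $W\in S(\omega)$. ∎

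For a regular instance with multiplier $\lambda$, let $z$ be the common vector of Lemma 1 and put
$$\mu=P/z,\qquad b_y=\mu a_y,\qquad T=\Big\{y:\sum_xb_y(x)=1\Big\}.$$
Further put
$$\psi(b)=\frac1\lambda\sum_xb(x)\log\frac{\mu_x}{b(x)},\qquad \hat b_y=(b_y,\psi(b_y)).$$
The function $\lambda\psi-H$ is linear, so $\psi$ is strictly concave.

**Lemma 3.** Let $q\in\mathcal P(T)$ and $(P',D')=\sum_yq_y\hat b_y$. Then $\lambda$ is a multiplier of $(P',d,D')$, and $W_{q,\lambda}\in S(P',d,D')$. Every element of $S(P,d,D)$ arises in this way with $(P',D')=(P,D)$.

*Proof.* We have $P'=\mu z(q)$. Hence $\sum_xP'(x)a_y(x)/z_x(q)=\sum_xb_y(x)\le1$ for all $y$, so $q$ is a maximizer for the source $P'$. The joint distribution of $P'$ and $W_{q,\lambda}$ is $q_yb_y(x)$, and $\sum_xb_y(x)d(x,y)=\psi(b_y)$. The distortion is therefore $D'$. Both claims now follow from Lemma 1. ∎

We also use a standard symmetrization. A *cyclic problem* has alphabets $\{1,\dots,n\}\times\mathbb Z_N$ and $\{1,\dots,n'\}\times\mathbb Z_N$, with
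$$P(i,s)=p_i/N,\qquad d\big((i,s),(j,s')\big)=\rho_{ij}(s-s').$$
We identify $P$ with $p$ and define the $n\times n'$ matrix
$$A_{ij}(\lambda)=\frac1N\sum_se^{-\lambda\rho_{ij}(s)}.$$
The *class masses* of $q$ are $\pi_j=\sum_{s'}q_{(j,s')}$. Every problem is cyclic with $N=1$.

**Lemma 4.** The class masses of the elements of $Q(\lambda)$ are exactly the probability vectors $\pi$ that maximize $\sum_ip_i\log(A(\lambda)\pi)_i$. If $q\in Q(\lambda)$ has class masses $\pi$, then
$$\bar d(W_{q,\lambda})=-\sum_ip_i\frac{(A'(\lambda)\pi)_i}{(A(\lambda)\pi)_i}.\tag{2}$$

*Proof.* The function $\Phi_\lambda$ is concave and invariant under shifts in $\mathbb Z_N$. So it does not decrease when $q$ is replaced by its average $\tilde q_{(j,s')}=\pi_j/N$. Since $z_{(i,s)}(\tilde q)=(A\pi)_i$, the first claim follows. If $q\in Q(\lambda)$, then $z(q)=z(\tilde q)$ by Lemma 1. Inserting this into $\bar d(W_{q,\lambda})$ gives (2). ∎

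## V. Prerequisites from Computable Analysis

We follow [13], [14]. A sequence of real vectors is *computable* if an algorithm, given $n$ and $k$, returns a rational vector within $2^{-k}$ of the $n$-th term. A point is computable if the corresponding constant sequence is.

**Definition 2.** A function on a set $\Omega\subseteq\mathbb R^n$ is *Turing computable* if a machine with access to arbitrarily good rational approximations of any $\omega\in\Omega$ returns the function value to any requested accuracy. A function on the computable points of $\Omega$ is *Banach–Mazur computable* if it maps computable sequences in $\Omega$ to computable sequences.

The first notion implies the second. Our negative results use the weaker notion, and our positive results use the stronger one.

**Definition 3.** An *$r$-optimizer* on a set $\Omega$ of instances is a $\mathcal W$-valued function $F$, defined on $\Omega$ or on its computable points, with $\operatorname{dist}(F(\omega),S(\omega))\le r$ throughout. A $0$-optimizer is called an *optimizer*.

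The next lemma is the usual passage from a jump to non-computability. It goes back to Mazur, and versions of it underlie [8]–[10].

**Lemma 5.** Let $F$ be a Banach–Mazur computable $r$-optimizer on $\Omega$.

1. For every Turing computable path $\gamma:[0,1]\to\Omega$,
$$\liminf_{k\to\infty}\operatorname{dist}\big(F(\gamma(0)),S(\gamma(2^{-k}))\big)\le r.$$
2. Let $\gamma_1,\dots,\gamma_m$ be such paths with a common initial point, and let $\mathcal Y_1,\dots,\mathcal Y_m\subseteq\mathcal Y$ be disjoint. Suppose that for each $j$ the output probability of $\mathcal Y_j$ tends to $1$ uniformly over $S(\gamma_j(s))$ as $s\downarrow0$. Then $r\ge1-1/m$.

*Proof.* If part 1 fails, there are $k_0$ and a rational $\delta>0$ with $\|F(\gamma(2^{-k}))-F(\gamma(0))\|\ge\delta$ for all $k\ge k_0$. Let $e$ be an injective recursive function with undecidable range. Put $s_n=2^{-k_0-k}$ if $n=e(k)$, and $s_n=0$ if $n$ is not in the range. This sequence is computable, and hence so is $\|F(\gamma(s_n))-F(\gamma(0))\|$. The latter is at least $\delta$ on the range of $e$ and zero elsewhere. This decides the range, a contradiction.

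For part 2, fix $x$. Row $x$ of $F(\gamma_1(0))$ gives mass at most $1/m$ to some $\mathcal Y_j$. Since $P(x)$ is bounded away from zero along $\gamma_j$, row $x$ of the channels in $S(\gamma_j(s))$ gives $\mathcal Y_j$ a mass tending to $1$. Now apply part 1. ∎

The rest of this section is needed only for the positive results. Call a set or function *definable* if it is first-order definable in $(\mathbb R,+,\cdot,<,\exp)$ with computable parameters. The graph of $S$ is definable. We use three published facts.

* **(F1)** Every definable set is a projection of the zero set of a polynomial, with computable coefficients, in the variables and their exponentials (Wilkie [15]).
* **(F2)** Every definable subset of $\mathbb R$ is a finite union of points and intervals. A bounded definable function on an interval has finitely many discontinuities and has one-sided limits. The closure of a definable Lebesgue null set is null [15], [16].
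* **(F3)** Every definable function on $[1,\infty)$ is eventually bounded by an iterate of $\exp$ (van den Dries and Miller [17]).

The following consequence serves as a tool, and we claim no novelty for it.

**Lemma 6.** Let $C$ be closed and definable, and let $\nu:C\to\mathbb R$ be definable and Turing computable. Every continuous definable function $g$ on $\{x\in C:\nu(x)>0\}$ is Turing computable. In particular, definable points are computable.

*Proof.* The computable map $x\mapsto(x,1/\nu(x))$ is a homeomorphism of the domain onto a closed definable set. We may therefore assume that the domain is $C$. By (F1), the graph of $g$ is $\{(x,y):\exists w\ f(x,y,w)=0\}$ for a computable function $f$.

For $s\ge1$ let $C_s=\{x\in C:|x|\le s\}$. Let $B_1(s)$ and $B_2(s)$ be the infima of the numbers $B\ge1$ that satisfy, respectively:

1. $|g(x)-g(x')|\le1/s$ whenever $x\in C_s$, $x'\in C$ and $|x-x'|\le1/B$;
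2. for each $x\in C_s$, the function $f$ has a zero $(x',y,w)$ of norm at most $B$ with $|x-x'|\le1/s$.

The first infimum is finite by uniform continuity on $C_{s+1}$. The second is finite because $C_s$ has a finite $1/s$-net. Both are definable functions of $s$. By (F3) there is a recursive function $\tau$ with $\tau(n)>\max\{n,B_1(n),B_2(n)\}$ for $n\ge1$.

Given $x\in C$ and an integer $n\ge\max(1,|x|)$, put $k=\tau(n)$. For a rational vector $y_0$, compute the minimum of
$$|f(x',y,w)|+\big(|x'-x|-1/k\big)_++\big(2/n-|y-y_0|\big)_+$$
over the cube $|(x',y,w)|\le\tau(k)$. The cube contains zeros of $f$ with $|x'-x|\le1/k$, and all of them satisfy $|y-g(x)|\le1/n$. So the minimum is positive if $|y_0-g(x)|<1/n$, and it is positive only if $|y_0-g(x)|<3/n$. Positivity is semidecidable. A parallel search over all $y_0$ therefore finds $g(x)$ within $3/n$. ∎

The lemma applies to the regular instances, with $\nu=\min\{\min_xP(x),\,D-D_{\min},\,D_{\max}-D\}$.

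## VI. Main Results and Discussion

Our main result concerns a machine that may depend on $P$ and $d$ in any way and whose only input is $D$.

**Theorem 1.** Let $K\ge3$ and $L\ge4$, and let $P$ be any computable source. There are a normal computable distortion measure $d$ and a computable level $D_0\in(D_{\min},D_{\max})$ with the following property. For every $r<1/2$, on every open interval of levels containing $D_0$, no $r$-optimizer $D\mapsto F(D)$ for the fixed pair $(P,d)$ is Banach–Mazur computable.

Moreover, on a neighbourhood of $D_0$ the function $R$ is strictly convex, and the optimal test channel is unique except at $D_0$.

A computable optimizer with more inputs would restrict to one with the single input $D$. So Theorem 1 contains the main result of [10] for these alphabets, and [10, Thm. 5] for $K\ge3$. Together with the theorems below it gives the following classification, which is proved at the end of the section.

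**Corollary 1.** Fix $K,L\ge2$. Let a nonempty subset of $\{P,d,D\}$ be the input, freeze the remaining data at computable values, and consider the resulting regular instances.

1. Suppose $d$ is frozen. If $K=2$ or $L\le3$, there is a Turing computable optimizer for every choice of the frozen data. If $K\ge3$ and $L\ge4$, then for some choice there is no Banach–Mazur computable $r$-optimizer with $r<1/2$.
2. Suppose $d$ is an input. If $L=2$, there is a Turing computable optimizer for every choice of the frozen data. If $L\ge3$, then for some choice there is no Banach–Mazur computable optimizer.

We first isolate the mechanism behind Theorem 1. Four columns of $A(\lambda)$ pass through a planar quadrilateral, and the diagonal on the upper boundary of their convex hull changes. This is the diagonal flip known from regular triangulations [18]. At a simple crossing the two diagonals have different distortions, and $R$ has a linear segment. At a crossing of third order they have the same distortion.

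**Lemma 7.** Consider a cyclic problem with $n=3$ and $n'=4$. Suppose that for some $\lambda_0,c>0$:

* **(H1)** $p^{\mathsf T}A(\lambda_0)=c\,(1,1,1,1)$.
* **(H2)** $A(\lambda_0)$ has rank $3$, and $A(\lambda_0)\alpha=A(\lambda_0)\beta=c\mathbf 1$ for probability vectors $\alpha$ and $\beta$ with supports $\{1,2\}$ and $\{3,4\}$.
* **(H3)** $\Delta(\lambda)=\det\begin{pmatrix}A(\lambda)\\1\ 1\ 1\ 1\end{pmatrix}$ has a zero of order exactly three at $\lambda_0$.

Then $D_0=-p^{\mathsf T}A'(\lambda_0)\beta/c$ is a regular level, and it is the only level with multiplier $\lambda_0$.

After possibly interchanging $\alpha$ and $\beta$, the following also holds. Let $(p^{(k)},d,D_k)\to(p,d,D_0)$, with multipliers $\lambda_k$, and let $\pi^{(k)}$ be the class masses of optimal output distributions. If all $\lambda_k>\lambda_0$, then $\pi^{(k)}\to\alpha$. If all $\lambda_k<\lambda_0$, then $\pi^{(k)}\to\beta$. In particular, for the fixed source $p$, the optimal class masses tend to $\alpha$ as $D\uparrow D_0$ and to $\beta$ as $D\downarrow D_0$.

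*Proof.* By Jensen's inequality and (H1),
$$\sum_ip_i\log(A(\lambda_0)\pi)_i\le\log c,$$
with equality exactly when $A(\lambda_0)\pi=c\mathbf 1$. By (H2), the kernel of $A(\lambda_0)$ is spanned by $\alpha-\beta$. So the maximizers at $\lambda_0$ form the segment $[\alpha,\beta]$.

Let $w(\lambda)$ be the vector of cofactors of the last row in (H3), scaled by a constant so that $w(\lambda_0)=\alpha-\beta$. Then $A(\lambda)w(\lambda)=0$, and $\chi(\lambda)=\sum_jw_j(\lambda)$ is a nonzero constant multiple of $\Delta(\lambda)$. Differentiating $p^{\mathsf T}Aw=0$ and using (H1) and (H3) gives
$$p^{\mathsf T}A'(\lambda_0)(\alpha-\beta)=-c\,\chi'(\lambda_0)=0.$$
By (2), every $q\in Q(\lambda_0)$ therefore has distortion $D_0$.

Take the $q\in Q(\lambda_0)$ that spreads $(\alpha+\beta)/2$ uniformly over the classes. All entries of $W_{q,\lambda_0}$ are positive. If this channel had distortion $D_{\min}$ or mutual information zero, every row of $d$ would be constant. Then $A(\lambda_0)$ would have rank one. Hence $D_0$ is regular.

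Now let $\lambda$ be so close to $\lambda_0$ that $w(\lambda)$ has the signs $(+,+,-,-)$. Let $\pi$ be a maximizer at $\lambda$ for any source. Suppose that $\chi(\lambda)>0$ and $\pi_1\pi_2>0$. For small $\theta>0$, the vector $\pi-\theta w(\lambda)$ is nonnegative, has the same image under $A(\lambda)$, and has total mass less than one. Normalizing it increases the objective, which is impossible. The same argument applies with the signs reversed, so
$$\chi(\lambda)>0\ \Rightarrow\ \pi_1\pi_2=0,\qquad\chi(\lambda)<0\ \Rightarrow\ \pi_3\pi_4=0.$$

By Lemma 2, $\lambda_k\to\lambda_0$ and every accumulation point of $\pi^{(k)}$ lies in $[\alpha,\beta]$. The only point of this segment with $\pi_1\pi_2=0$ is $\beta$, and the only one with $\pi_3\pi_4=0$ is $\alpha$. Since $\chi$ changes sign at $\lambda_0$, the convergence claim follows.

For the source $p$, the multiplier is nonincreasing in $D$ and equals $\lambda_0$ only at $D_0$. This gives the last statement. ∎

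Before treating arbitrary sources we give two examples with integer distortions. The second shows that the error bound can be raised arbitrarily close to $1$ when the source is an input too.

**Theorem 2.**

1. For the uniform source on $63$ letters there is a normal measure with $84$ reproduction letters and values in $\{0,1,2\}$ for which no $r$-optimizer $D\mapsto F(D)$ with $r<1/2$ is Banach–Mazur computable on any open interval around the regular level $4/7$.
2. For every $r<1$ there is a measure with values in $\{0,1,2\}$, on suitable finite alphabets, for which no $r$-optimizer $(P,D)\mapsto F(P,D)$ on the regular instances is Banach–Mazur computable.

*Proof.* Put $t=e^{-\lambda}$, $\sigma=2t-1$ and $c(t)=(1+t+t^2)/3$. Let $M(\sigma)$ be a matrix whose entries have the form $m_0+m_1\sigma$ with integers $|m_0|\le1$ and $|m_1|\le2$. Take $N=21$. For each entry, let $\rho_{ij}$ assume the values $0,1,2$ with the multiplicities
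$$7+m_0-m_1,\qquad 7-m_0+3m_1,\qquad 7-2m_1.$$
These are nonnegative and add up to $21$, and the first is positive. The resulting measure is normal, and the columns of $A$ are
$$A_j(\lambda)=c(t)\mathbf 1+\frac{1-t}{21}M_j(\sigma).\tag{3}$$

For part 1, let $p$ be uniform on three classes, $u=(1,-1,0)$ and $v=(0,1,-1)$. Choose $M_{1,2}=\sigma u\pm(u+\sigma v)$ and $M_{3,4}=\pm(v+\sigma\mathbf 1)$, that is,
$$M=\begin{pmatrix}1+\sigma&\sigma-1&\sigma&-\sigma\\-1&1-2\sigma&1+\sigma&-1-\sigma\\-\sigma&\sigma&\sigma-1&1-\sigma\end{pmatrix}.$$
At $\lambda_0=\log2$ these columns are $\pm u$ and $\pm v$. So (H1) and (H2) hold with $\alpha=(\frac12,\frac12,0,0)$ and $\beta=(0,0,\frac12,\frac12)$. By (3), $\Delta$ is a nonzero constant multiple of
$$(1-t)^3\det(\sigma u,\ u+\sigma v,\ v+\sigma\mathbf 1)=3(1-t)^3\sigma^3,$$
which gives (H3). Since $A\beta=c(t)\mathbf 1$, the level $D_0$ is the value at $t=1/2$ of
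$$D(t)=\frac{t+2t^2}{1+t+t^2},$$
namely $4/7$. Lemma 7 and Lemma 5 with $m=2$ prove part 1.

For part 2, choose $m\ge2$ with $r<1-1/m$, and let $n=2m+1$ and $n'=2m$. Let $f_k=e_k-e_n$ for $k\le2m$, where the $e_k$ are the unit vectors of $\mathbb R^n$. Put
$$M_{2k-1}=\sigma f_{m+k}+f_k,\qquad M_{2k}=\sigma f_{m+k}-f_k\qquad(1\le k\le m).$$
Every column of $A$ has sum $nc(t)$. Consider the sources
$$p^{(k)}(t)=\frac{A_{2k-1}+A_{2k}}{2nc(t)}.$$
By Gibbs' inequality, $\pi$ is a maximizer for $p^{(k)}(t)$ exactly when $A\pi=nc(t)\,p^{(k)}(t)$. By (2), its distortion is then $D(t)$.

For $1/2<t<1$ the vectors $M_j$ are linearly independent. So every optimal channel for $(p^{(k)}(t),d,D(t))$ uses only the classes $2k-1$ and $2k$. At $t=1/2$ all $m$ paths start at the uniform source and the level $4/7$. This instance is regular, because $D_{\min}=0$ and $D_{\max}=1$ there. Lemma 5, applied to short initial pieces of the paths, proves part 2. ∎

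For Theorem 1 we need a third-order crossing with $N=1$ and a prescribed source. The two diagonals can then no longer be bent freely. We find the crossing in the limit of small distortions and continue it by the implicit function theorem.

**Lemma 8.** For every computable source $p$ on three letters there is a computable $3\times4$ distortion measure that satisfies (H1)–(H3) with $N=1$, $\lambda_0=c=1$ and computable $\alpha,\beta$.

*Proof.* Order the letters so that $p_1\ge p_2\ge p_3$, and write $\mathbb Ef=\sum_ip_if_i$ for $f\in\mathbb R^3$.

*Step 1: a basis.* Put
$$h=\sqrt{\frac{1-p_3}{p_3}},\qquad u=\frac{(1/p_1,\,-1/p_2,\,0)}{\sqrt{1/p_1+1/p_2}},\qquad v=(h^{-1},h^{-1},-h),\qquad\kappa=\mathbb Eu^3.$$
The vectors $\mathbf 1,u,v$ are orthonormal for the inner product $\mathbb E[fg]$. Expansion in this basis gives
$$u^2=\mathbf 1+\kappa u+h^{-1}v,\qquad v^2=\mathbf 1+(h^{-1}-h)v.$$
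Consequently
$$u^2-v^2=\kappa u+hv,\qquad\mathbb Ev^3=h^{-1}-h,\qquad\mathbb E[u^4-v^4]=\kappa^2+2-h^2.\tag{4}$$
A direct calculation gives $\kappa^2=\frac1{p_1}+\frac1{p_2}-\frac4{p_1+p_2}$. By the ordering of the letters,
$$h^2-\kappa^2=\Big(\frac1{p_3}-\frac1{p_2}\Big)+\frac4{p_1+p_2}-\frac1{p_1}-1\ \ge\ \frac2{p_1+p_2}-1>0.\tag{5}$$
Let $[\cdot,\cdot,\cdot]$ be the determinant on $\mathbb R^3$, normalized by $[\mathbf 1,u,v]=1$. For every $f$,
$$[f,u,v]=\mathbb Ef,\qquad[u,f,v]=[v,u,f]=-\mathbb Ef.\tag{6}$$

*Step 2: a family of measures.* For $(\xi,\eta)$ near $(1,1)$ and small $\varepsilon>0$ put
$$(U_1,U_2,U_3,U_4)=(\xi u,\,-\xi u,\,\eta v,\,-v/\eta),\qquad d(\cdot,j)=-\log(\mathbf 1+\varepsilon U_j).$$
Then $A_j(\lambda)=(\mathbf 1+\varepsilon U_j)^\lambda$. Conditions (H1) and (H2) hold at $\lambda_0=1$, with $c=1$,
$$\alpha=(\tfrac12,\tfrac12,0,0),\qquad\beta=\frac{(0,0,1,\eta^2)}{1+\eta^2}.$$

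To obtain (H3), consider
$$g(t;\sigma,\varepsilon)=\int_0^t\exp\Big(\sigma\,\frac{\log(1+\varepsilon s)}{\varepsilon}\Big)\,ds.$$
This function extends analytically to $\varepsilon=0$. It satisfies $g(t;0,\varepsilon)=t$ and $g(t;\sigma,0)=(e^{\sigma t}-1)/\sigma$. With $g_j=g(U_j;\sigma,\varepsilon)$ we have
$$A_j(\lambda)=\mathbf 1+\varepsilon\lambda g_j\qquad\text{for }\sigma=\varepsilon(\lambda-1).$$
Define
$$V_0=\frac{g_1+g_2}2-\frac{g_3+\eta^2g_4}{1+\eta^2},\qquad V_1=\frac{g_1-g_2}{2\xi},\qquad V_2=\frac{g_3-g_4}{\eta+\eta^{-1}},$$
and $G=[V_0,V_1,V_2]$. Row and column operations show that $\Delta(\lambda)$ equals $\lambda^3G$ up to a nonzero factor that does not depend on $\lambda$. Since $V_0=0$ at $\sigma=0$,
$$G=G_1\sigma+G_2\sigma^2+G_3\sigma^3+O(\sigma^4),$$
with coefficients analytic in $(\xi,\eta,\varepsilon)$ near $(1,1,0)$. We must arrange that $G_1=G_2=0$ and $G_3\ne0$.

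*Step 3: the coefficients at $\varepsilon=0$.* With $\zeta=\eta-\eta^{-1}$, the exponential series gives
$$\begin{aligned}
V_0&=\frac\sigma2(\xi^2u^2-v^2)-\frac{\sigma^2\zeta}6v^3+\frac{\sigma^3}{24}\big(\xi^4u^4-(1+\zeta^2)v^4\big)+O(\sigma^4),\\
V_1&=u+\frac{\sigma^2\xi^2}6u^3+O(\sigma^3),\\
V_2&=v+\frac{\sigma\zeta}2v^2+\frac{\sigma^2(1+\zeta^2)}6v^3+O(\sigma^3).
\end{aligned}$$
We evaluate the determinants by (4) and (6). First, $G_1=(\xi^2-1)/2$. For $\xi=1$,
$$G_2=-\frac\zeta6[v^3,u,v]+\frac\zeta4[u^2-v^2,u,v^2]=-\zeta\Big(\frac1{6h}+\frac h{12}\Big).$$
For $\xi=\eta=1$,
$$\begin{aligned}
G_3&=\frac1{24}[u^4-v^4,u,v]+\frac1{12}[u^2-v^2,u^3,v]+\frac1{12}[u^2-v^2,u,v^3]\\
&=\frac{\kappa^2+2-h^2}{24}-\frac{\kappa^2}{12}+\frac{h^2-1}{12}=\frac{h^2-\kappa^2}{24}.
\end{aligned}$$
This is positive by (5).

*Step 4: continuation.* At $(1,1,0)$ we have $G_1=G_2=0$. The Jacobian of $(G_1,G_2)$ with respect to $(\xi,\eta)$ is triangular there, with diagonal entries $1$ and $-(\frac1{3h}+\frac h6)$.

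By the implicit function theorem there is a closed rational square around $(1,1)$ with the following property. For all small $\varepsilon$, the system $G_1=G_2=0$ has exactly one solution in the square, and $G_3>0$ at that solution. Fix such a rational $\varepsilon>0$. Then (H3) holds.

For this $\varepsilon$, the functions $G_1$ and $G_2$ are elementary functions of $(\xi,\eta)$ with computable constants. The unique zero of a computable function on a rational square is computable [14]. Hence $\xi$, $\eta$, $d$ and $\beta$ are computable. ∎

*Proof of Theorem 1.* Divide $\mathcal X$ into three nonempty groups, and apply Lemma 8 to their masses $p$. Give each source letter the row of its group. Add $L-4$ constant columns with a rational value larger than all existing entries. Finally make the measure normal by row shifts.

An added letter is never used by an element of $Q(\lambda)$, because moving its mass to letter $1$ increases $\Phi_\lambda$. Thus $Q(\lambda)$, the distortions of its elements, $D_{\min}$ and $D_{\max}$ are those of the $3\times4$ problem, up to a computable translation of the levels.

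The level $D_0$ of Lemma 7 is computable and regular. As $D$ approaches $D_0$ from one side, the optimal output distributions concentrate on $\{1,2\}$. From the other side they concentrate on $\{3,4\}$. Lemma 5, applied to the paths $s\mapsto D_0\pm\delta s$ with a small rational $\delta>0$, excludes every $r<1/2$.

For $\lambda\ne1$ near $1$ we have $\Delta(\lambda)\ne0$. Then $q$ is determined by $z(q)$, so $Q(\lambda)$ is a single point. This gives uniqueness for $D\ne D_0$ near $D_0$. Together with Lemma 7 it also shows that every multiplier near $1$ belongs to only one level. So $R$ is strictly convex near $D_0$. ∎

**Remark 1.** For $K=3$ and $L=4$, the measure can be taken to be squared Euclidean distance in $\mathbb R^3$, up to an additive constant. Place the source letters at any three computable non-collinear points $x_i$. For each $j$, the linear equations
$$\|x_i-y\|_2^2-\|x_1-y\|_2^2=d(i,j)-d(1,j),\qquad i=2,3,$$
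have one solution $y$ in the plane of the $x_i$. For a large rational $C$, moving these four solutions along the normal of the plane gives computable points $y_j$ with $\|x_i-y_j\|_2^2=d(i,j)+C$.

We turn to the sharpness of Theorem 1 and begin with the constant $1/2$. Fix $(P,d)$ and write $S(D)$ for $S(P,d,D)$. Let $S(D-)$ and $S(D+)$ be the sets of limits of sequences $W_k\in S(D_k)$, where $D_k\to D$ strictly from below and strictly from above, respectively. Define the largest jump by
$$J(P,d)=\sup_{D_{\min}<D<D_{\max}}\operatorname{dist}\big(S(D-),S(D+)\big)\in[0,1],$$
with $J=0$ if $D_{\min}=D_{\max}$.

**Theorem 3.** Let $P$ and $d$ be fixed and computable, and let $J=J(P,d)$. On the levels $D\ge D_{\min}$ there is a Turing computable $J/2$-optimizer. For $r<J/2$, no $r$-optimizer on these levels is Banach–Mazur computable. In particular, the error $1/2$ is always attainable.

*Proof.* Since $S(D)\supseteq S(D_{\max})$ for $D\ge D_{\max}$, it suffices to consider $[D_{\min},D_{\max}]$. If this is a single point, a channel with a constant output letter is optimal. So assume $D_{\min}<D_{\max}$.

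The function $\phi(D,W)=\operatorname{dist}(W,S(D))$ is definable, and it is $1$-Lipschitz in $W$. Let $\mathcal E$ be the set of levels at which some $\phi(\cdot,W)$ is discontinuous. By the Lipschitz property it suffices to test rational $W$. So $\mathcal E$ is countable by (F2). Being definable, it is finite.

Likewise, $\phi(\cdot,W)$ has one-sided limits, uniformly in $W$. By compactness they equal $\operatorname{dist}(W,S(D\pm))$. Thus $S$ is Hausdorff continuous outside $\mathcal E$ and has the one-sided Hausdorff limits $S(D\pm)$. These are contained in $S(D)$, because $R$ is continuous.

Let $E_0<\dots<E_n$ be the points of $\mathcal E\cup\{D_{\min},D_{\max}\}$. They are definable and hence computable. If $J>0$, it is attained at some $E_i$. Every channel then has distance at least $J/2$ from one of the sets $S(E_i\pm)$. Part 1 of Lemma 5 gives the lower bound.

For the upper bound we use nearest-point selections, as in [19]. For $0<i<n$, let $(W_i^-,W_i^+)$ be the lexicographically least closest pair in $S(E_i-)\times S(E_i+)$. At the two end points, let $W_i^-=W_i^+$ be the lexicographically least element of the one-sided limit.

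On $(E_i,E_{i+1})$, interpolate linearly from $W_i^+$ to $W_{i+1}^-$, and let $V(D)$ be the Euclidean projection of the interpolant onto $S(D)$. Then $V$ is continuous on this interval, with the limits $W_i^+$ and $W_{i+1}^-$ at its ends.

Let $\bar W(D)$ be the piecewise linear interpolant of the midpoints $(W_i^-+W_i^+)/2$. Put $F(E_i)=\bar W(E_i)$. At all other levels, let $F(D)$ be the point of the segment from $V(D)$ to $\bar W(D)$ at distance $\min\{J/2,\|\bar W(D)-V(D)\|\}$ from $V(D)$. Then $F$ is a $J/2$-optimizer, and it is continuous between the $E_i$. As $D\to E_i$,
$$\|F(D)-\bar W(D)\|=\big(\|\bar W(D)-V(D)\|-J/2\big)_+\to0.$$
So $F$ is continuous everywhere. It is definable, and Lemma 6 applies. ∎

The next theorem shows that the alphabet sizes in Theorem 1, and the number of distortion values in Theorem 2, cannot be lowered.

**Theorem 4.** For all $K,L\ge2$ there is a closed Lebesgue null set $\mathcal N\subset\mathbb R^{K\times L}$ with the following property. Let $d$ be a fixed computable measure that satisfies one of these conditions:

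* **(a)** $L\le3$;
* **(b)** $K=2$;
* **(c)** every row of $d$ takes at most two values;
* **(d)** $d\notin\mathcal N$.

Then there is a Turing computable optimizer $(P,D)\mapsto F(P,D)$ on the regular instances with measure $d$. For each fixed computable source there is also a Turing computable optimizer on all levels $D\ge D_{\min}$.

*Proof.* We show that $S$ is lower semicontinuous on the regular instances with measure $d$. This means that for $\omega_k\to\omega$, every element of $S(\omega)$ is a limit of elements of $S(\omega_k)$.

This suffices. Together with Lemma 2, it makes the element of $S(\omega)$ of least Euclidean norm a continuous definable function of $\omega$, which is computable by Lemma 6. It also gives $J(P,d)=0$, so Theorem 3 yields the second claim.

By Lemma 2, lower semicontinuity holds wherever $S(\omega)$ is a single point. In cases (a) and (b) we may assume that the columns of $d$ are distinct. Indeed, by Lemma 1, repeating a column only splits its output letter in arbitrary proportions independent of $x$, and this preserves lower semicontinuity. If the columns are distinct, so are the vectors $b_y$. By strict concavity of $\psi$, no three of the points $\hat b_y$ with $y\in T$ are then collinear.

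(a) There are at most three points $\hat b_y$, so they are affinely independent. By Lemma 3 the optimizer is unique.

(b) The points $\hat b_y$, $y\in T$, lie in a plane, and their convex hull contains $(P,D)$. Suppose that $(P,D)$ is not an interior point of the hull in that plane. Then every $q$ representing $(P,D)$ is concentrated on one supporting line. This line contains at most two of the points, so $q$ is unique.

Suppose instead that $(P,D)$ is an interior point, represented by $q$, and let $(P_k,D_k)\to(P,D)$. For large $k$ we can write
$$(P_k,D_k)=(1-\theta_k)(P,D)+\theta_k\sum_yq^{(k)}_y\hat b_y$$
with $q^{(k)}\in\mathcal P(T)$ and $0\le\theta_k\to0$. By Lemma 3, the vectors $(1-\theta_k)q+\theta_kq^{(k)}$ give optimal channels for $(P_k,d,D_k)$. These converge to $W_{q,\lambda}$.

(c) After row shifts, $d(x,y)=c_xM_{xy}$ with $c_x>0$ and $M_{xy}\in\{0,1\}$. Then
$$z_x(q)=1-(1-e^{-\lambda c_x})(Mq)_x,\qquad\bar d(W_{q,\lambda})=\sum_xP(x)\,c_xe^{-\lambda c_x}\frac{(Mq)_x}{z_x(q)}.$$
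By Lemma 1, the optimal output distributions at $\omega$ form exactly one fibre $\{q\in\mathcal P(\mathcal Y):Mq=m(\omega)\}$. By Lemma 2, both $m(\omega)$ and the multiplier are continuous.

Hoffman's bound [20] gives a constant $C$, depending only on $M$, such that every $q\in\mathcal P(\mathcal Y)$ lies within $C|Mq-m'|$ of each nonempty fibre over $m'$. Since $W_{q,\lambda}$ is continuous in $(q,\lambda)$, lower semicontinuity follows.

(d) Let $\mathcal N$ be the closure of the set of measures that have a regular instance with more than one optimal channel. That set is definable, so by (F2) it suffices to show that it is null. Measures with two equal columns form a null set.

For any other such measure, Lemma 3 gives a nontrivial affine relation among the $\hat b_y$. Number the letters occurring in it by $1,\dots,m$, where $m\ge3$. The relation can be written as
$$\sum_{y<m}w_y=1,\qquad b_m=\sum_{y<m}w_yb_y,\qquad H(b_m)=\sum_{y<m}w_yH(b_y),\tag{7}$$
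with $w_1\ne0$, $b_1\ne b_m$, and all $b_y$ positive probability vectors.

Under these open conditions, the first two equations define a manifold of dimension
$$(m-2)+(m-1)(K-1)=(m-1)K-1.$$
On it, the gradient of $\sum_{y<m}w_yH(b_y)-H(b_m)$ with respect to $b_1$ is $w_1(\log b_m-\log b_1)$. This is not a multiple of $\mathbf 1$, so the derivative along the simplex does not vanish. Hence (7) defines a manifold of dimension $(m-1)K-2$.

The corresponding columns of $d$ are $\lambda^{-1}(\log\mu-\log b_y)$, and $(\lambda,\mu)$ adds $K+1$ parameters. So this $K\times m$ submatrix lies in a smooth image of a manifold of dimension $mK-1$, which is null. There are finitely many choices of the $m$ columns, and the claim follows. ∎

**Remark 2.** Condition (c) covers the Hamming measure. For this measure, and for every computable measure outside $\mathcal N$, the non-computability in [10, Thm. 6] disappears when the source has full support and the level lies strictly inside the curve. For the measures of Theorems 1 and 2 it persists there.

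*Proof of Corollary 1.* The positive statement of part 1 follows from Theorem 4. If $D$ is an input, the negative statement follows from Theorem 1. It remains to treat the case in which $P$ is the only input. By the grouping used for Theorem 1, we may take $K=3$, $L=4$, and the normalized measure of Lemma 8.

Apply Lemma 3 at $(p,d,D_0)$. The vectors $b_j=p(\mathbf 1+\varepsilon U_j)$ form a quadrilateral whose diagonals cross at $p$. Up to scaling, their only linear relation has the coefficients $\alpha-\beta$. The numbers $\psi(b_j)$ satisfy this relation too, because $\alpha$ and $\beta$ have the same distortion. So there is a linear form $\Lambda$ with $\psi(b_j)=\Lambda(b_j)$ for all $j$. By Lemmas 1 and 3, for $p'$ near $p$ the only level with multiplier $\lambda_0$ is $\Lambda(p')$.

If $\Lambda$ is constant on the simplex, add $1$ to the first row of $d$, which adds $p'_1$ to $\Lambda(p')$. Now freeze $D=\Lambda(p)$ and move $p'$ along a computable line through $p$ on which $\Lambda$ is not constant. The multiplier of $(p',d,D)$ is larger than $\lambda_0$ on one side of $p$ and smaller on the other. Lemmas 7 and 5 exclude every $r<1/2$.

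For part 2, first let $L=2$. The two columns of a regular instance are distinct, so the optimizer is unique by case (a) above. By Lemmas 2 and 6 it is a Turing computable function of $(P,d,D)$.

For $L\ge3$ we break a tie between two copies of a letter, as in [10]. Take a computable regular instance with two columns $d_1,d_2$. Its unique optimizer uses both letters, since $R(D)>0$. For $|s|\le1$ consider the columns
$$d_1,\qquad d_2+s_+\mathbf 1,\qquad d_2+(-s)_+\mathbf 1,$$
together with $L-3$ large constant columns. With $P$ and $D$ unchanged, these instances are regular. For $s>0$ the unique optimizer is one fixed channel with output support $\{1,3\}$. For $s<0$ it is one fixed channel with output support $\{1,2\}$. By part 1 of Lemma 5, a Banach–Mazur computable optimizer would have to equal both at $s=0$, which is impossible. ∎

## VII. Conclusion

Fixing the source and the distortion measure does not in general make the optimal test channel computable from the distortion level. Every computable full-support source with at least three letters has a computable measure with four reproduction letters for which the optimizer jumps between disjoint output supports inside the curve. No linear segment accompanies the jump. For such a pair, no algorithm that receives the level through approximations can guarantee a total variation error $r<1/2$ at all levels. This includes the Blahut–Arimoto iteration with any computable stopping rule.

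For any fixed computable pair, the least attainable error is half the largest jump. A jump needs at least three source letters, four reproduction letters and three distortion values, and each of these bounds is attained. The measures that admit a jump lie in a closed null set. Our positive results assert the existence of an algorithm for each choice of the frozen data, and they do not bound its running time.

## References

[1] C. E. Shannon, "Coding theorems for a discrete source with a fidelity criterion," *IRE Nat. Conv. Rec.*, part 4, pp. 142–163, 1959.

[2] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[3] T. Berger, *Rate Distortion Theory: A Mathematical Basis for Data Compression*. Prentice-Hall, 1971.

[4] R. E. Blahut, "Computation of channel capacity and rate-distortion functions," *IEEE Trans. Inf. Theory*, vol. 18, no. 4, pp. 460–473, 1972.

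[5] S. Arimoto, "An algorithm for computing the capacity of arbitrary discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 18, no. 1, pp. 14–20, 1972.

[6] I. Csiszár, "On the computation of rate-distortion functions," *IEEE Trans. Inf. Theory*, vol. 20, no. 1, pp. 122–124, 1974.

[7] E. Specker, "Der Satz vom Maximum in der rekursiven Analysis," in *Constructivity in Mathematics*. North-Holland, 1959, pp. 254–265.

[8] H. Boche, R. F. Schaefer, and H. V. Poor, "Algorithmic computability and approximability of capacity-achieving input distributions," *IEEE Trans. Inf. Theory*, vol. 69, no. 9, pp. 5449–5462, 2023.

[9] Y. Lee, H. Boche, and G. Kutyniok, "Computability of optimizers," *IEEE Trans. Inf. Theory*, vol. 70, no. 4, pp. 2967–2983, 2024.

[10] J. E. W. Huffmann and H. Boche, "Computability of the optimizer for rate distortion functions," arXiv:2511.09412, 2025.

[11] A. Mahmood and A. B. Wagner, "Lossy compression with universal distortion," arXiv:2110.07022, 2021.

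[12] S. Agmon, "Root tracking for rate-distortion: Approximating a solution curve with higher implicit multivariate derivatives," arXiv:2206.11369, 2022.

[13] M. B. Pour-El and J. I. Richards, *Computability in Analysis and Physics*. Springer, 1989.

[14] K. Weihrauch, *Computable Analysis: An Introduction*. Springer, 2000.

[15] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, no. 4, pp. 1051–1094, 1996.

[16] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[17] L. van den Dries and C. Miller, "On the real exponential field with restricted analytic functions," *Israel J. Math.*, vol. 85, pp. 19–56, 1994.

[18] J. A. De Loera, J. Rambau, and F. Santos, *Triangulations: Structures for Algorithms and Applications*. Springer, 2010.

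[19] M. Aschenbrenner and A. Thamrongthanyalak, "Whitney's extension problem in o-minimal structures," *Rev. Mat. Iberoam.*, vol. 35, no. 4, pp. 1027–1052, 2019.

[20] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, no. 4, pp. 263–265, 1952.
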